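# The Size of Interpolants in Equilibrium Logic, with Lower Bounds for Circuits of Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Propositional equilibrium logic has interpolation, but the known proof lists equilibrium models one by one. We show that such a list may have to remain exponentially long even when each item is an arbitrary program of polynomial size. There are open-world entailments of polynomial size, with $n$ shared atoms, for which any interpolant that is a disjunction of programs with at most $n^c$ rules each has $2^{\Omega(n/c)}$ disjuncts. Likewise, there are programs of polynomial size with $n$ input atoms whose behaviour on input facts cannot be reproduced by tight programs of polynomial size with $o(n)$ auxiliary atoms. These examples are obtained by a random choice. The method also gives a language in P that, for every fixed $d\ge 3$, requires unbounded fan-in circuits of depth $d$ to have size $2^{\Omega((n\log n)^{1/(d-1)})}$. This improves Håstad's bound $2^{\Omega(n^{1/(d-1)})}$ and, at depth three, the recent bound $2^{\omega(\sqrt n)}$. It transfers to interpolants of depth $d$. All the bounds are unconditional.

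## 1. Introduction

An interpolant summarises what one theory contributes to another, using only the vocabulary they share. This makes interpolation attractive for the modular analysis of logic programs, provided that the summary is not too large. Gabbay, Pearce and Valverde (2011) established interpolation for equilibrium logic, the logic underlying answer set programming (ASP), and left questions of complexity open. We take up these questions in the propositional case.

Their argument has two stages. Suppose that $\alpha\mathrel{|\!\sim}\beta$, with entailment understood in the open-world sense. One first defines the equilibrium models of $\alpha$ by a disjunction that has one disjunct for each model, and then applies interpolation in the underlying monotonic logic. Projecting the disjuncts onto the $n$ shared atoms gives an interpolant of the form

$$\Gamma_1\vee\dots\vee\Gamma_t, \tag{1}$$

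where $t\le 2^n$ and each $\Gamma_i$ is a program with $n$ rules.

One might hope to do much better by letting each program describe many models at once. So let each $\Gamma_i$ have up to $s$ rules, with disjunction and negation allowed in their heads. How small can $t$ become? The standard hard example, parity, has $\log t=\Theta(n/\log n)$ when $s=n^2$. This leaves open whether programs of polynomial size always permit a subexponential number of cases. We prove that they do not.

There are three main results.

- For certain entailments of size $O(n^4)$, every interpolant of form (1) with $n\le s\le 2^{n/4000}$ has $\log t=\Omega(n\log n/\log s)$ (Theorem 1). For polynomial $s$, enumeration is therefore optimal up to a constant factor in the exponent.
- A similar trade-off holds for the number of auxiliary atoms that must survive forgetting, if the result is to be tight and to respect the addition of input facts (Theorem 2).
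- One language in P requires depth-$d$ circuits of size $2^{\Omega((n\log n)^{1/(d-1)})}$ for every fixed $d\ge3$ (Theorem 3). This yields efficiently constructible entailments whose depth-$d$ interpolants are that large (Corollary 1).

The bounds on interpolants are in terms of the number of shared atoms, and they concern interpolants of the stated shapes. We prove no superpolynomial bound for unrestricted formulas.

The reduction from interpolants to Boolean functions goes back to Mundici (1984), and the real work concerns classical sets of clauses. We fix most of the variables at random, but leave each clause with about $\log n$ free variables, far more than the switching lemma allows. What remains can still be written as a sum, with signs, of relatively few sets that have short descriptions. A pseudorandom function is nearly balanced on all such sets, and so is nearly uncorrelated with the original clauses. Section 8 explains which parts of this plan come from earlier work.

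## 2. Logical Preliminaries

Logarithms are to base 2. We identify a set of atoms with its characteristic vector, and write $V(\varphi)$ for the set of atoms of $\varphi$.

### 2.1 Equilibrium Logic and Interpolation

An interpretation of the logic **HT** of here-and-there is a pair $\langle H,T\rangle$ of sets of atoms with $H\subseteq T$. It satisfies an atom if the atom is in $H$. The clauses for $\bot$, $\wedge$ and $\vee$ are as usual. It satisfies $\varphi\to\psi$ if $T$ classically satisfies $\varphi\to\psi$, and $\langle H,T\rangle$ either satisfies $\psi$ or fails to satisfy $\varphi$. Negation $\neg\varphi$ abbreviates $\varphi\to\bot$, and $\vdash$ denotes consequence in **HT**. We use two standard facts:

- $\langle T,T\rangle\models\varphi$ if and only if $T$ classically satisfies $\varphi$;
- $\langle H,T\rangle\models\neg\varphi$ if and only if $T$ classically falsifies $\varphi$.

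A model $\langle T,T\rangle$ of $\alpha$ is an *equilibrium model*, and $T$ is an *answer set*, if no $\langle H,T\rangle$ with $H\subsetneq T$ is a model of $\alpha$.

**Definition 1** *Suppose that $\alpha$ has an equilibrium model. We write $\alpha\mathrel{|\!\sim}\beta$ if $\beta$ holds in every interpretation whose restriction to $V(\alpha)$ is an equilibrium model of $\alpha$. An* interpolant *for $(\alpha,\beta)$ is a formula $\gamma$ such that*

$$V(\gamma)\subseteq V(\alpha)\cap V(\beta),\qquad \alpha\mathrel{|\!\sim}\gamma,\qquad \gamma\vdash\beta .$$

This is the open-world entailment of Gabbay et al. (2011). By their Proposition 8, an interpolant exists whenever $\alpha\mathrel{|\!\sim}\beta$.

A *literal* is an atom or a negated atom. A *rule* is an implication whose *body* is a conjunction of literals and whose *head* is a disjunction of literals. Either may be empty. A *program* is a finite conjunction of rules. It is *normal* if each head is empty or a single atom. Its *dependency graph* has an edge from each unnegated head atom of a rule to each unnegated body atom of that rule. The program is *tight* if this graph is acyclic.

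### 2.2 Clauses, Subcubes and Circuits

Read classically, a rule is a clause and a program is a CNF. We discard tautological clauses and repeated literals. The *width* of a clause is its number of literals, and the width of a CNF is the largest width of its clauses. Clauses and CNFs are identified with the 0–1 functions they compute.

A *restriction* $\rho$ fixes some of the variables and leaves the others *free*. Its completions form a *subcube* $Q(\rho)\subseteq\{0,1\}^N$, whose dimension is the number of free variables. We say that $\rho$ *falsifies* a clause if it makes every literal of the clause false. For a subcube $Q$, a real function $F$ and a Boolean function $f$, put

$$\operatorname{cor}_Q(F,f)=\Bigl|\,\mathbb E_{x\in Q}\;F(x)(-1)^{f(x)}\Bigr| ,$$

where $x$ is uniform. We omit $Q$ when it is the whole cube. If $F\ge0$ and $F$ vanishes wherever $f$ does, then $\operatorname{cor}_Q(F,f)$ is just the mean of $F$ on $Q$.

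Unless otherwise stated, a *circuit* has AND and OR gates of unbounded fan-in, with literals as inputs. Its *size* is the number of gates. Its *depth* is the largest number of gates on a path.

## 3. A Signed Expansion for Sets of Clauses

We begin with the sets into which a CNF will be decomposed. Throughout, $m$ and $B$ are positive integers.

**Definition 2** *A subset of $\{0,1\}^N$ is* $(m,B)$-simple *if it consists of those points of some subcube of dimension at most $m$ that satisfy some list of at most $m2^B$ clauses, each of width at most $B$.*

The next lemma is the main step. It places no limit on the number of clauses of $F$.

**Lemma 1** *Let $Q$ be a subcube of dimension $D\ge 2m$, and let $F$ be a CNF of width at most $w$. Choose $\rho$ uniformly among the restrictions for which $Q(\rho)$ is an $m$-dimensional subcube of $Q$. Then $F\cdot 1_{Q(\rho)}$ is a sum of terms $\pm1_A$ with each $A$ being $(m,B)$-simple, and the expected number of terms is at most*

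$$(2m+1)\exp\Bigl(\frac{8m^2w}{DB}\Bigr).$$

*Proof.* Order the clauses as $C_1,\dots,C_s$, and order the literals within each clause. Put $F_i=C_1\cdots C_{i-1}$, so that $F_1=1$ and $F_{s+1}=F$. Classifying a point by the first clause that it fails gives

$$F_i=1-\sum_{j<i}(1-C_j)F_j . \tag{2}$$

*Construction.* If $F$ vanishes on $Q(\rho)$, take the empty sum. Otherwise we build a tree. A node $v$ carries a restriction $\rho_v$, an index $i_v$ and a set $A_v\subseteq Q(\rho_v)$, subject to the invariant

$$A_v\text{ contains a point that satisfies }F_{i_v}. \tag{3}$$

The root carries $\rho$, $s+1$ and $Q(\rho)$. Each node $v$ is processed in two stages.

First we *trim* $A_v$. Suppose that some clause $C_j$ with $j<i_v$ has at most $B$ variables free under $\rho_v$, and is false on at least a fraction $2^{-B}$ of the current set. Take the first such clause and delete the points where it is false. Repeat until no such clause exists, and call the result $A_v^*$. Trimming deletes no point that satisfies $F_{i_v}$. Hence $A_v^*$ is nonempty and

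$$1_{A_v}F_{i_v}=1_{A_v^*}F_{i_v}.$$

Next we *branch*. Consider each $j<i_v$ for which the set $\{x\in A_v^*:C_j(x)=0\}$ contains a point satisfying $F_j$. Create a child $u$ that has this set as $A_u$ and has $i_u=j$. Obtain $\rho_u$ from $\rho_v$ by fixing the free variables of $C_j$ so as to falsify it. The child satisfies (3).

Indices decrease along branches, so the tree is finite. By (2),

$$1_{A_v}F_{i_v}=1_{A_v^*}-\sum_{u\text{ a child of }v}1_{A_u}F_{i_u},$$

since the omitted values of $j$ contribute zero. Therefore

$$F\cdot1_{Q(\rho)}=\sum_v(-1)^{\operatorname{depth}(v)}\,1_{A_v^*}. \tag{4}$$

*The sets are simple.* Along the branch to $v$, the sets decrease from size $2^m$ and remain nonempty. Each trimming step multiplies the size by at most $1-2^{-B}$. So there are at most $m2^B\ln2$ trimming steps on the whole branch.

The set $A_v^*$ consists of the points of $Q(\rho_v)$ that satisfy the clauses used in those steps. Each such clause has at most $B$ variables free under $\rho_v$. Simplifying the clauses by $\rho_v$ shows that $A_v^*$ is $(m,B)$-simple.

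*The tree is shallow.* Consider an edge from $v$ to $u$. If $C_{i_u}$ has more than $B$ variables free under $\rho_v$, the edge fixes more than $B$ variables. Otherwise $|A_u|<2^{-B}|A_v^*|$, because trimming had stopped. A branch has at most $m/B$ edges of each kind. So the depth is at most $2m/B$.

*The tree is small on average.* If $u$ is not the root, then $\rho_u$ falsifies $C_{i_u}$. By (3) it falsifies no earlier clause. Thus $\rho_u$ alone determines $i_u$.

Let $I_u\subseteq\{1,\dots,w\}$ record the positions in $C_{i_u}$ of the literals fixed on the edge into $u$. From $\rho_u$ and $I_u$ we recover the restriction at the parent. Repeating this, we see that a pair consisting of $\rho$ and a node of depth $r$ in its tree is determined by the restriction at that node and the sets $I_1,\dots,I_r$ on its branch.

Let $R_j$ be the number of $j$-dimensional subcubes of $Q$, with $R_j=0$ for $j<0$. For $1\le j\le m$,

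$$\frac{R_{j-1}}{R_j}=\frac{2j}{D-j+1}\le\frac{4m}{D}.$$

The restriction at the node has $m-|I_1|-\dots-|I_r|$ free variables. The expected number of nodes of depth $r$ is therefore at most

$$\sum_{I_1,\dots,I_r}\frac{R_{m-|I_1|-\dots-|I_r|}}{R_m}\le\sum_{I_1,\dots,I_r}\Bigl(\frac{4m}D\Bigr)^{|I_1|+\dots+|I_r|}=\Bigl(1+\frac{4m}{D}\Bigr)^{wr}.$$

Summing over $0\le r\le 2m/B$ gives the stated bound. $\square$

Notice that the expected number of nodes may grow by a large factor from one level to the next. What saves the estimate is the bound on the depth, and it is trimming that provides this bound.

**Definition 3** *A function $f\colon\{0,1\}^N\to\{0,1\}$ is* $(m,B)$-balanced *if every $(m,B)$-simple set $A$ satisfies*

$$\Bigl|\sum_{x\in A}(-1)^{f(x)}\Bigr|\le2^{2m/3}.$$

**Proposition 1** *Let $f$ be $(m,B)$-balanced, where $m\ge200$. Let $Q$ be a subcube of dimension $D\ge2m$, and suppose that $64mw\le DB$. Then every CNF $F$ of width at most $w$ satisfies*

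$$\operatorname{cor}_Q(F,f)\le2^{-m/10}.$$

*Proof.* Choose $\rho$ as in Lemma 1, and then choose a uniform point of $Q(\rho)$. The resulting point is uniform in $Q$. Each term of the expansion contributes at most $2^{2m/3}/2^m$ in absolute value to the mean of $F\cdot(-1)^f$ on $Q(\rho)$. Hence

$$\operatorname{cor}_Q(F,f)\le(2m+1)\,e^{m/8}\,2^{-m/3}.$$

Since $e^{1/8}<2^{0.181}$, the right side is at most $2^{-m/10}$ for $m\ge200$. $\square$

## 4. Balanced Functions

Simple sets have short descriptions, so limited independence is enough to balance all of them at once.

We first fix a representation of finite fields. For $z\ge1$, let $\kappa(z)$ be the least number of the form $2\cdot3^j$ that is at least $z$. Then $\kappa(z)\le3z$. For $\ell=2\cdot3^j$, the polynomial $X^\ell+X^{\ell/2}+1$ is irreducible over $\mathbb F_2$ (van Lint, 1999, Theorem 1.1.28). We use it to represent the elements of $\mathbb F_{2^\ell}$ by strings of $\ell$ bits. Multiplication then takes $O(\ell^2)$ binary gates.

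Given a map $\sigma\colon\{0,1\}^N\to\mathbb F_{2^\ell}$ and a vector $a\in(\mathbb F_{2^\ell})^k$, define

$$f_a(x)=\text{the first bit of }\sum_{j=0}^{k-1}a_j\,\sigma(x)^j . \tag{5}$$

**Lemma 2** *Suppose that $\sigma$ is $\mathbb F_2$-linear and is injective on every subcube of dimension at most $m$. Suppose also that $k$ is even and*

$$24\Bigl(\frac{\ell}{m}+B2^{B+1}\log(2N+2)\Bigr)\le k\le2^{m/6}. \tag{6}$$

*Then for uniformly random $a$, the function $f_a$ is $(m,B)$-balanced with probability at least $1-2^{-\ell}$.*

*Proof.* Fix a simple set $A$, and put $Z=\sum_{x\in A}(-1)^{f_a(x)}$. The values of a random polynomial of degree less than $k$ at any $k$ or fewer distinct points are independent and uniform. Since $\sigma$ is injective on $A$, the summands of $Z$ are $k$-wise independent uniform signs.

It follows that $\mathbb E Z^k$ counts the $k$-tuples over $A$ in which every element occurs an even number of times. Pairing up the positions bounds this number by $(k|A|)^{k/2}$. By Markov's inequality and (6),

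$$\Pr\bigl[\,|Z|>2^{2m/3}\,\bigr]\le\bigl(k2^{-m/3}\bigr)^{k/2}\le2^{-mk/12}.$$

The random variable $Z$ depends on $A$ only through $\sigma(A)$. We may assume that the clauses defining $A$ mention only free variables. By linearity, $\sigma(A)$ is then determined by three things: the set of free variables, the clauses, and the image under $\sigma$ of the fixed part with the free variables set to zero. The number of possibilities is at most

$$(N+1)^m\cdot(2N+2)^{Bm2^B}\cdot2^\ell\le2^{mk/24},$$

again by (6). A union bound gives failure probability at most $2^{-mk/24}\le2^{-\ell}$. $\square$

For programs we need a bound in terms of the number of clauses rather than their width. From now on, put $\delta=1/4000$.

**Proposition 2** *For every sufficiently large $n$ there is a function $f_n\colon\{0,1\}^n\to\{0,1\}$, computed by $O(n^4)$ binary gates, with the following property. If $n\le s\le2^{\delta n}$ and $F$ is a CNF with at most $s$ clauses, then*

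$$\operatorname{cor}(F,f_n)\le2^{-\delta n\log n/\log s}.$$

*In particular, $f_n$ takes the value 1 on at least a third of its inputs.*

*Proof.* Take $N=n$, $\ell=\kappa(n)$, $B=\lfloor\log n\rfloor$ and $k=2n^2$. Let $\sigma$ pad its argument with zeros. For large $n$, condition (6) holds whenever $13\log n\le m\le n$. Since $n2^{-\ell}<1$, some $f_a$ is $(m,B)$-balanced for all these $m$ at once. Call it $f_n$. Horner's rule computes it with $O(k\ell^2)=O(n^4)$ gates.

Given $s$, put

$$w=\lceil2\log(s+1)\rceil,\qquad m=\Bigl\lfloor\frac{nB}{128w}\Bigr\rfloor .$$

Uniformly in $s$, we have

$$m=(1+o(1))\frac{n\log n}{256\log s}.$$

Thus $13\log n\le m\le n/4$ for large $n$. Proposition 1 therefore applies to CNFs of width at most $w$ on every subcube of dimension at least $n/2$.

We reduce to that case by the branching procedure of Schuler (2005). If the current CNF has a clause of width greater than $w$, take the first one and let $L$ be the disjunction of its first $w$ literals. On the branch where $L$ is true, replace the clause by $L$. On the branch where $L$ is false, fix its $w$ variables accordingly and simplify. This expresses $F$ as a sum of functions $1_Q\cdot G$, where $Q$ is a subcube and $G$ has width at most $w$.

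A branch contains at most $s$ replacement steps. A leaf reached by $j$ fixing steps is determined by the number of replacement steps before each of them. So there are at most $(s+1)^j\le2^{jw/2}$ such leaves. Each has a subcube of measure $2^{-jw}$.

Apply Proposition 1 to the leaves with $jw\le n/2$, and the trivial bound to the rest. This gives

$$\operatorname{cor}(F,f_n)\le\sum_{jw\le n/2}2^{-jw/2}\,2^{-m/10}+\sum_{jw>n/2}2^{-jw/2}\le2\cdot2^{-m/10}+2\cdot2^{-n/4}\le4\cdot2^{-m/10}.$$

For large $n$ this is at most $2^{-\delta n\log n/\log s}$, by the estimate for $m$. The last assertion follows on taking $F$ to be the empty conjunction. $\square$

## 5. The Size of Interpolants in Propositional Equilibrium Logic

We now encode a Boolean function by an entailment, following Mundici (1984).

**Lemma 3** *Suppose that $f\colon\{0,1\}^n\to\{0,1\}$ is not identically zero and is computed by a circuit of $g$ binary gates. Then one can construct in polynomial time a tight normal program $\alpha$ and a formula $\beta$, both of size $O(g+n)$, such that:*

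*(a) $\alpha$ and $\beta$ share exactly the atoms $x_1,\dots,x_n$, and $\alpha\mathrel{|\!\sim}\beta$;*

*(b) every interpolant for $(\alpha,\beta)$, read classically, computes $f$.*

*Proof.* We may assume that all gates are NAND gates and that every input feeds some gate. Introduce an atom for each gate, and let $o$ be the atom for the output gate.

Let $\Pi$ consist of the constraint $\neg o\to\bot$ together with the rules

$$\neg u\to y,\qquad\neg v\to y$$

for each gate $y$ with inputs $u,v$. Obtain $\alpha$ by adding the rules $\neg\bar x_i\to x_i$ and $\neg x_i\to\bar x_i$, where the $\bar x_i$ are new atoms.

No body contains an unnegated atom, so $\alpha$ is tight. Its answer sets are the sets $T$ that contain $o$ and consist exactly of the heads of the other rules whose bodies are true in $T$. These correspond to the computations of the circuit on the inputs where $f=1$.

Take a fresh copy $y'$ of each gate atom, and write $u'=u$ when $u$ is an input. Put

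$$\beta=\neg\Bigl(\neg o'\wedge\bigwedge_y\bigl(y'\leftrightarrow\neg(u'\wedge v')\bigr)\Bigr).$$

Whether $\langle H,T\rangle$ satisfies $\beta$ depends only on $T$. If the input encoded by $T$ has $f=1$, then either some primed gate has the wrong value or $o'\in T$. In both cases $\beta$ holds. This proves (a).

Let $\gamma$ be an interpolant, and let $X\subseteq\{x_1,\dots,x_n\}$. If $f(X)=1$, then $X$ extends to an answer set of $\alpha$, so $X$ classically satisfies $\gamma$.

Conversely, suppose that $X$ classically satisfies $\gamma$. Extend it to $T$ by giving the primed gates their correct values. Then $\langle T,T\rangle\models\gamma$, hence $\langle T,T\rangle\models\beta$, and so $f(X)=1$. $\square$

**Theorem 1** *For every sufficiently large $n$ there are a tight normal program $\alpha_n$ and a formula $\beta_n$, of size $O(n^4)$ and with $n$ shared atoms, such that $\alpha_n\mathrel{|\!\sim}\beta_n$ and the following holds. If an interpolant for $(\alpha_n,\beta_n)$ is a disjunction of $t$ programs, each with at most $s$ rules, where $n\le s\le2^{\delta n}$, then*

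$$t\ge\tfrac13\,2^{\delta n\log n/\log s}.$$

*In particular, if $s=n^c$ for a constant $c\ge1$, then $t\ge\frac13\,2^{\delta n/c}$ for all large $n$.*

*Proof.* Apply Lemma 3 to the function $f_n$ of Proposition 2. Read classically, the interpolant expresses $f_n$ as a disjunction of $t$ CNFs with at most $s$ clauses each.

One of these, say $F$, accepts at least a fraction $1/(3t)$ of all inputs. It accepts only inputs on which $f_n=1$. Hence $\operatorname{cor}(F,f_n)\ge1/(3t)$, and Proposition 2 gives the result. $\square$

The entailments are fixed before $c$ is chosen. Thus allowing the programs in (1) to be polynomially larger than the entailment itself still leaves $2^{\Omega(n)}$ cases, while enumeration gives at most $2^n$.

## 6. Uniform Interpolation and Forgetting

Uniform interpolation asks for a single summary of a program over a chosen vocabulary $V$. Gabbay et al. (2011) obtain a form of it from the forgetting operator of Eiter and Wang (2008). If forgetting every atom outside $V$ is too expensive, one may try to retain a few, or to introduce a few new ones. We ask how many are needed when $V$ consists of input atoms that will later be supplied as facts.

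**Definition 4** *A program $\Gamma$* accepts *$X\subseteq V$ if $\Gamma\cup X$, with the atoms of $X$ added as facts, has an answer set $T$ such that $T\cap V=X$. Two programs* agree on *$V$ if they accept the same subsets of $V$.*

Any method of forgetting that preserves the projections of answer sets onto $V$, under the addition of facts over $V$, produces a program that agrees with the original. The atoms of $\Gamma$ outside $V$ are called *auxiliary*. They need not occur in the original program.

**Theorem 2** *For every sufficiently large $n$ there are a tight normal program $\Pi_n$ of size $O(n^4)$ and a set $V$ of $n$ of its atoms with the following property. Suppose that a tight program $\Gamma$ agrees with $\Pi_n$ on $V$, has $h$ auxiliary atoms, and has at most $s$ rules, where $n\le s\le2^{\delta n}$. Then*

$$3^{h+1}\ge2^{\delta n\log n/\log s}.$$

*In particular, if $s$ is bounded by a polynomial in $n$, then $h=\Omega(n)$.*

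*Proof.* Let $V=\{x_1,\dots,x_n\}$, and let $\Pi_n$ be the program $\Pi$ from the proof of Lemma 3 for the function $f_n$. It accepts $X$ exactly when $f_n(X)=1$.

Let $U$ be the set of auxiliary atoms of $\Gamma$. For $Y'\subseteq Y\subseteq U$, let $F_{Y',Y}(X)$ be 1 if $\langle X\cup Y',X\cup Y\rangle\models\Gamma$, and 0 otherwise.

For a rule $r$, let $C_r$ be the clause formed from its head literals over $V$ and the complements of its body literals over $V$. Let $r_U$ be the rule left by deleting all literals over $V$. The atoms of $V$ have the same values in both components of the interpretation. So $r$ holds if and only if $X$ satisfies $C_r$ or $\langle Y',Y\rangle$ satisfies $r_U$. Consequently each $F_{Y',Y}$, and each product of such functions, is a conjunction of some of the clauses $C_r$. There are at most $s$ of these clauses.

We next use the familiar reduction of stability to support for tight programs (Fages, 1994; Lee & Lifschitz, 2003). We claim that $T=X\cup Y$ is an answer set of $\Gamma\cup X$ if and only if

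$$F_{Y,Y}(X)=1\quad\text{and}\quad F_{Y\setminus\{y\},Y}(X)=0\ \text{ for every }y\in Y.$$

Necessity is immediate. For sufficiency, suppose that $T$ is a classical model and that $\langle H,T\rangle\models\Gamma\cup X$ with $H\subsetneq T$. Then $T\setminus H\subseteq Y$. By tightness, choose $y\in T\setminus H$ with no edge to an atom of $T\setminus H$.

Suppose that $\langle T\setminus\{y\},T\rangle$ violates a rule of $\Gamma$. Then it satisfies the body and none of the head literals. As $T$ satisfies the rule classically, $y$ is an unnegated head atom, and is the only one in $T$. The unnegated body atoms lie in $T$, and hence in $H$ by the choice of $y$. So $\langle H,T\rangle$ violates the same rule, which is impossible. Thus $F_{Y\setminus\{y\},Y}(X)=1$, proving the claim.

The number of answer sets of $\Gamma\cup X$ whose projection onto $V$ is $X$ is therefore

$$G(X)=\sum_{Y\subseteq U}F_{Y,Y}(X)\prod_{y\in Y}\bigl(1-F_{Y\setminus\{y\},Y}(X)\bigr).$$

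Multiplying out expresses $G$ as a sum, with signs, of $3^h$ CNFs having at most $s$ clauses each. Since $\Gamma$ agrees with $\Pi_n$, the function $G$ is at least 1 where $f_n=1$ and is zero elsewhere. Proposition 2 now gives

$$\tfrac13\le\operatorname{cor}(G,f_n)\le3^h\,2^{-\delta n\log n/\log s}.\qquad\square$$

## 7. An Application to Circuits of Bounded Depth

The coefficients of $f_n$ were chosen at random and built into the program. To obtain a uniformly computable function, we shorten the coefficients and include them in the input.

We use the switching lemma in the following form (Håstad, 1986; see O'Donnell, 2014, Section 4.4). Leave each variable free with probability $p$ and otherwise fix it uniformly, all choices being independent. Then a CNF or DNF of width at most $w$ restricts to a function of decision-tree depth at least $r$ with probability at most $(5pw)^r$.

**Theorem 3** *There is a language $L$ in P such that, for every fixed $d\ge3$ and all sufficiently large $n$, any circuit of depth at most $d$ that decides $L$ on inputs of length $n$ has size at least*

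$$2^{(n\log n)^{1/(d-1)}/500}.$$

*Proof.* We define the language, fix its coefficients, and then reduce a supposed small circuit to a disjunction of CNFs.

*The language.* For large $n$, put

$$N=\lfloor n/2\rfloor,\qquad M=\lceil\sqrt N\log N\rceil,\qquad u=\kappa(\log N),\qquad\ell=\kappa(uM).$$

Let $k$ be the largest even integer not exceeding $N/\ell$. Then $\ell=\Theta(\sqrt N\log^2N)$ and $k=\Theta(\sqrt N/\log^2N)$.

Let $e_1,\dots,e_N$ be the first $N$ elements of $\mathbb F_{2^u}$. For $x\in\{0,1\}^N$, let $\sigma(x)$ be the concatenation of the field elements

$$\sum_{i=1}^Nx_i\,e_i^{\,j}\qquad(0\le j<M),$$

padded with zeros to $\ell$ bits. Here $0^0=1$. The map $\sigma$ is linear. Any $M$ columns of the Vandermonde matrix $(e_i^{\,j})$ are independent, so $\sigma$ is injective on subcubes of dimension at most $M$.

Read the first $N$ input bits as $x$ and the next $k\ell$ bits as $a$. Ignore the remaining bits. The input belongs to $L$ if $f_a(x)=1$, with $f_a$ as in (5). This can be decided in polynomial time. The finitely many lengths that are too small for the construction may be treated arbitrarily.

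*The coefficients.* Fix $d$, and put

$$B=\Bigl\lfloor\tfrac14\log N\Bigr\rfloor,\qquad w=\Bigl\lfloor\tfrac1{20}\,(NB/64)^{1/(d-1)}\Bigr\rfloor,\qquad m=20w.$$

For large $n$ we have $\log^5N\le m\le M$. Hence $\ell/m=o(k)$ and $k\le2^{m/6}$. Also $B2^{B+1}\log(2N+2)=o(k)$. So (6) holds, and by Lemma 2 we may fix $a$ such that $f=f_a$ is $(m,B)$-balanced.

Suppose that $L$ has a circuit of depth at most $d$ and size $S\le2^{w-2}$ at length $n$. Fixing all inputs other than $x$ gives such a circuit for $f$. Since $1-f$ is also balanced, we may assume, by taking the dual circuit if necessary, that the output gate is an OR. By merging gates, we may further assume that no OR gate feeds it directly.

*Reduction of the depth.* The *height* of a gate is the depth of the subcircuit ending in it. We apply $d-2$ successive restrictions so that, after the $i$th, each gate of height at most $i$ is computed by a decision tree of depth less than $w$.

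Before the first step, gates of height 1 are CNFs or DNFs of width 1, and we take $p=1/10$. Before step $i>1$, the inputs to each gate of height $i$ have decision trees of depth less than $w$. Such a gate is therefore a CNF or DNF of width at most $w$, and we take $p=1/(10w)$.

In either case, the switching lemma bounds the probability that some gate fails by $S2^{-w}\le1/4$. By Chebyshev's inequality, at least half the expected number of variables stay free with probability at least $1/2$, provided that the expectation is at least 8. This proviso holds throughout for large $n$. So at each step some restriction has both properties.

We arrive at a subcube $Q$ of dimension

$$D\ge\frac{N}{20\,m^{d-3}}\ge\frac{64\,m^2}{20\,B},$$

where the second inequality uses $m^{d-1}\le NB/64$. Thus $64mw\le DB$. Also $D\ge2m$, since $m\ge B$.

*The contradiction.* Proposition 1 now gives $\operatorname{cor}_Q(F,f)\le2^{-2w}$ for every CNF $F$ of width at most $w$. In particular, $f=1$ on at least a third of $Q$.

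On $Q$, every input to the output gate is a CNF of width at most $w$. There are at most $S+2N\le2^w$ of them. One of them accepts at least a fraction $2^{-w}/3$ of $Q$, and it accepts only points where $f=1$. Therefore $2^{-w}/3\le2^{-2w}$, which is false for $w\ge2$.

It follows that $S>2^{w-2}$. Finally, $NB/64=(1+o(1))\,n\log n/512$ and $20\sqrt{512}<500$, which gives the stated bound. $\square$

Define the *depth* of a formula as follows. Read it classically, eliminate implications, push negations down to the atoms, and merge adjacent connectives of the same kind. The depth is that of the resulting circuit, whose size is at most the size of the formula.

**Corollary 1** *There are entailments $\alpha_n\mathrel{|\!\sim}\beta_n$, constructible in time polynomial in $n$, with $n$ shared atoms and with $\alpha_n$ a tight normal program, such that the following holds. For each fixed $d\ge3$ and all large $n$, every interpolant of depth at most $d$ has size at least $2^{(n\log n)^{1/(d-1)}/500}$.*

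*Proof.* As $L$ is in P, circuits of binary gates deciding it can be constructed in polynomial time. Apply Lemma 3 to these circuits, and then Theorem 3. $\square$

## 8. Literature and Related Work

Interpolation for non-monotonic systems was studied by Amir (2002), and for equilibrium logic by Gabbay et al. (2011). Jung, Koopmann and Knorr (2025) survey the area and its connection with forgetting. Well-known size results in ASP, such as those of Lifschitz and Razborov (2006) on loop formulas and of Eiter and Wang (2008) on forgetting, rest on complexity assumptions. Our results require no such assumptions, but restrict the shape of the interpolant or program.

For circuits of depth $d$, Håstad (1986) proved the bound $2^{\Omega(n^{1/(d-1)})}$ for parity, and for that function the exponent is optimal up to a constant factor. At depth three, Paturi, Pudlák and Zane (1999) determined the size needed for parity up to a constant factor. Paturi, Pudlák, Saks and Zane (2005) obtained a larger constant in the exponent for error-correcting codes. The trade-off between clauses and auxiliary variables for parity is analysed by Emdin, Golovnev, Kulikov and Slezkin (2022). With polynomially many clauses, the number of auxiliary variables needed is of order $n/\log n$, whereas Theorem 2 gives order $n$.

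The closest earlier result is that of OpenAI (2026): a language in P that requires OR–AND–OR circuits of size $2^{\omega(\sqrt n)}$. We credit that work with passing the square-root exponent. We also associate with it the general plan of expanding a randomly restricted CNF with signs and testing it against a hash function whose seed is part of the input, and we claim no priority for that plan. Our proofs do not depend on that work. Theorem 3 supplies the explicit factor $\sqrt{\log n}$ in the exponent and covers every fixed depth. For $d\ge4$ we know of no earlier bound for a language in P with exponent $\omega(n^{1/(d-1)})$.

The use of sparse CNFs in a counting argument goes back to Impagliazzo, Paturi and Zane (2001). Their sparsification lemma, as sharpened by Calabro, Impagliazzo and Paturi (2006), reduces a CNF of width $B$ on $m$ variables to CNFs with $B^{O(B)}m$ clauses. Lemma 1 gives $2^Bm$ clauses instead, at the price of allowing signs. This is what permits $B=\Theta(\log n)$ with descriptions of polynomial length, and hence the linear bounds in Theorems 1 and 2.

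The ingredients of Lemma 1 also have antecedents. The expansion (2) is used by Razborov (2009). Recovering a restriction from the first clause that it falsifies comes from Razborov's (1995) proof of the switching lemma. Separating constraints that remove many points from those that remove few is in the spirit of the container method (Kleitman & Winston, 1982). The new step is to use this separation to bound the depth of the signed expansion. The moment estimate in Lemma 2 is standard.

## 9. Conclusions

We have shown that interpolation in propositional equilibrium logic can require exponentially many cases in the number of shared atoms, even when each case is described by a program of polynomial size. Similarly, a tight program of polynomial size may need linearly many auxiliary atoms to reproduce the behaviour of another program on input facts. The same expansion lemma improves the lower bounds for circuits of each fixed depth $d\ge3$, and with them the bounds for interpolants of that depth.

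Two limitations remain. First, Theorem 2 assumes tightness, and we do not know whether its linear bound survives positive recursion among the auxiliary atoms. Second, we give no superpolynomial bound for interpolants of unrestricted shape. For the entailments of Lemma 3, $\neg\neg\varphi$ is an interpolant whenever $\varphi$ classically computes $f$. Such a bound would therefore be a superpolynomial lower bound on formula size for a function with circuits of polynomial size.

## References

Amir, E. (2002). Interpolation theorems for nonmonotonic reasoning systems. In *Proc. JELIA 2002*, pp. 233–244.

Calabro, C., Impagliazzo, R., & Paturi, R. (2006). A duality between clause width and clause density for SAT. In *Proc. CCC 2006*, pp. 252–260.

Eiter, T., & Wang, K. (2008). Semantic forgetting in answer set programming. *Artificial Intelligence*, 172, 1644–1672.

Emdin, G., Golovnev, A., Kulikov, A. S., & Slezkin, N. (2022). CNF encodings of parity. In *Proc. MFCS 2022*.

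Fages, F. (1994). Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science*, 1, 51–60.

Gabbay, D., Pearce, D., & Valverde, A. (2011). Interpolable formulas in equilibrium logic and answer set programming. *Journal of Artificial Intelligence Research*, 42, 917–943. arXiv:1401.3897.

Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. In *Proc. STOC 1986*, pp. 6–20.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530.

Jung, J. C., Koopmann, P., & Knorr, M. (2025). Interpolation in knowledge representation. arXiv:2512.08833.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 167–172.

Lee, J., & Lifschitz, V. (2003). Loop formulas for disjunctive logic programs. In *Proc. ICLP 2003*, pp. 451–465.

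Lifschitz, V., & Razborov, A. (2006). Why are there so many loop formulas? *ACM Transactions on Computational Logic*, 7, 261–268.

Mundici, D. (1984). Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity. *Annals of Pure and Applied Logic*, 27, 265–273.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

OpenAI (2026). Beyond the square-root exponent for depth-three Boolean circuits. Preprint, github.com/openai/math.

Paturi, R., Pudlák, P., Saks, M. E., & Zane, F. (2005). An improved exponential-time algorithm for k-SAT. *Journal of the ACM*, 52, 337–364.

Paturi, R., Pudlák, P., & Zane, F. (1999). Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, Article 11.

Razborov, A. (1995). Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, pp. 344–386. Birkhäuser.

Razborov, A. (2009). A simple proof of Bazzi's theorem. *ACM Transactions on Computation Theory*, 1(1), Article 3.

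Schuler, R. (2005). An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54, 40–44.

van Lint, J. H. (1999). *Introduction to Coding Theory* (3rd edition). Springer.
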